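# Locating the Effects of Many Independent Predictors on a Shape of Unknown Pose: The Exact Detection Boundary under Small Shape Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide studies of facial shape ask which variants act on which parts of the face. Position, orientation and size are removed before the analysis, and this spreads a local effect over landmarks that did not move. We show that no alignment of individual specimens cures this problem for small effects, and we determine exactly when the effects can still be located.

There are $n$ individuals, $N$ landmarks and $p$ independent bounded predictors, any number of which may be active. We allow $N$ to grow polynomially and $p$ almost exponentially in $n$. Shape variation has standard deviation at most $\sigma$, which is small relative to the object, and its spatial covariance is unknown. Consider predictors that move at most a fraction $\varepsilon<1/2$ of the landmarks. Under familywise error control, the minimax detectable displacement at a location $y$ is asymptotically

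$$
\frac{\sigma}{\sqrt n}\max\Big\{\sqrt{2\log (pN)}+\Lambda_{1-\varepsilon}(y)\sqrt{2\log p},\ \ \sqrt{2\log (p_*N)}+\Lambda_{1-2\varepsilon}(y)\sqrt{2\log p_*}\Big\}.
$$

Here $p_*=\min(n,p)$, and $\Lambda$ solves an explicit seven-dimensional extremal problem. With known poses the $\Lambda$ terms disappear. We also give a rule whose error control holds in finite samples, without a regression model or any condition on the size of the variation.

## 1 Introduction

Surface scans turn a biological shape into a tensor response, with one mode for individuals, one for landmarks and one for spatial coordinates. Zhao et al. (2026) regress $2{,}342\times7{,}160\times3$ facial coordinates on millions of single nucleotide polymorphisms (SNPs) and trim the small entries of a ridge estimator. They assume no sparsity, and they read the surviving entries as the facial regions affected by each SNP.

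Their consistency theorem concerns coefficients of the aligned coordinates, and these do not identify the landmarks that moved. If a variant lengthens the nose, least squares alignment shifts the rest of the face backwards. This is the Pinocchio effect (Chapman, 1990). The question behind the regional maps therefore remains: when can a variant be shown to move a given landmark?

The existing work falls into three groups.

1. In morphometrics, the usual remedies are resistant alignment (Siegel and Benson, 1982; Dryden and Walker, 1999), interlandmark distances (Lele, 1993), and separate analyses of facial segments (Claes et al., 2018). Klingenberg (2021) argues that shape data alone cannot assign a change to particular landmarks. Other biases due to alignment are studied by Miolane et al. (2017) and Courtenay (2026).
2. Fitting a nuisance parameter to the unaffected majority of estimated effects is familiar in geodesy (Chen et al., 1990), confounder adjustment (Wang et al., 2017) and inference with invalid instruments (Guo, 2023). Our rules use this idea.
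3. Optimality theory for an unknown null distribution (Carpentier et al., 2021; Roquain and Verzelen, 2022) treats a single sequence of statistics with unknown location or scale.

To our knowledge, none of these gives a detection boundary for shape data. The difficulties are a nonlinear group action, a very large number of predictors, and spatial dependence that is both strong and unknown.

This paper makes three contributions.

1. Every alignment of individual specimens, resistant or not, misplaces some small local effects (Proposition 2.1).
2. For independent predictors and small shape variation, we find the minimax boundary at every point of the shape, with its exact constant (Theorems 2.3 and 2.4). In ultrahigh dimension with unrestricted spatial dependence, unknown pose multiplies the required sample size by at least four.
3. We give a rule that controls false locations in finite samples (Theorem 2.6). Its only assumption on the response is that the shape of a large subconfiguration is independent of the predictor.

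Section 2 presents the method and the theory. Section 3 evaluates the boundary in three settings, and Section 4 discusses its scope. All proofs are in the appendix.

## 2 Methodology

### 2.1 Notation and preliminaries

A *field* $F=(F_u)_{u\le N}$ assigns a vector in $\mathbb R^3$ to each landmark. Put
$$\langle F,F'\rangle=N^{-1}\sum_uF_u\cdot F'_u,\qquad \|F\|^2=\langle F,F\rangle,\qquad \|F\|_\infty=\max_u|F_u|.$$
The field $F1_W$ equals $F$ on the set $W$ and vanishes elsewhere. A bar denotes an average over individuals.

A *similarity* is a map $y\mapsto cOy+b$ with $c>0$ and $O\in SO(3)$. The *shape* of a configuration is its orbit under similarities. We are given an atlas configuration $\mu$ with $\|\mu\|_\infty\le1$. A *motion* is an infinitesimal similarity,
$$T(y)=b+\lambda y+\omega\times y,\qquad b,\omega\in\mathbb R^3,\ \lambda\in\mathbb R .$$
We also write $T$ for the field $T_u=T(\mu_u)$.

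### 2.2 Regression model for a shape response

Let $\mathbf X=(x_{ij})$ be the $n\times p$ design. Let $Y_i$ and $A_j$ be the horizontal slices of the response tensor and the coefficient tensor. The model is
$$
Y_i=g_i(\mu+D_i),\qquad D_i=\sum_{j=1}^px_{ij}A_j+E_i. \tag{1}
$$
The error fields $E_i$ are i.i.d., independent of $\mathbf X$, and need not be centered. The similarities $g_i$ are arbitrary, so a *rule* may use only $\mathbf X$ and the shapes of the $Y_i$. It returns a set $\widehat{\mathcal M}$ of predictor–landmark pairs.

Fix $\varepsilon\in(0,1/2)$ and $\rho\in(0,1]$. Predictor $j$ is *local* if its region $R_j=\{u:A_{ju}\ne0\}$ has at most $\varepsilon N$ elements. A *false location* is a pair $(j,v)\in\widehat{\mathcal M}$ with $j$ local and $A_{jv}=0$. We use four conditions, with limits taken as $n\to\infty$.

- **Condition (C1).** $N\to\infty$ and $\log N=O(\log n)$. The empirical law of the $\mu_u$ converges weakly to a law $\nu$ that has connected support and gives no mass to any line.
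- **Condition (C2).** The $x_{ij}$ are i.i.d. with mean 0 and variance 1, and $|x_{ij}|\le K$ for a constant $K$.
- **Condition (C3).** For every landmark $u$ and field $F$,
$$\operatorname{Cov}(D_{1u})\preceq\sigma^2\mathbf I_3,\qquad \operatorname{Var}\langle F,D_1\rangle\le\rho^2\sigma^2\|F\|^2,\qquad P(\|E_1\|_\infty>\sigma\log^2n)\le n^{-2}.$$
- **Condition (C4).** $\sigma\log^3n\to0$, $p\to\infty$, and $\log p=o(n/\log^4n)$.

Let $\Theta$ be the class of all coefficient tensors and error laws satisfying (C3). It imposes no sparsity: all predictors may be active, and any number may be nonlocal. The second bound in (C3) says that the leading principal component of the $3N$ coordinates has variance at most $\rho^2\sigma^2N$. For $\rho=1$ it follows from the first bound, so the dependence is then unrestricted.

We first show why aligning and then trimming fails.

**Proposition 2.1.** *Fix $N$, a landmark $v$, and a partition $V_1,\dots,V_m$ of the other landmarks. Let $E$ be a nondegenerate Gaussian field, independent of a predictor $x$ as in (C2). Let $f$ be a translation invariant map from configurations to $\mathbb R^3$ with $\mathbb E|f(\mu+E)|^2<\infty$. Then there is a linear map $\mathcal L$ such that*
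$$\mathbb E[x\,f(\mu+txA+E)]=t\,\mathcal L(A)+o(t)\qquad(t\to0),$$
*and one of the following holds.*

1. *$\mathcal L(e1_{\{v\}})=0$ for some unit vector $e$.*
2. *For every unit vector $e$ there are $l$ and $e'$ with $|e'|\ge1/m$ and $\mathcal L(e1_{V_l})=\mathcal L(e'1_{\{v\}})\ne0$.*

Take $f$ to be the position of $v$ after any alignment to a fixed target. In the first case, a real displacement is invisible to first order. In the second, an effect that leaves $v$ untouched yields the same coefficient as a real displacement of comparable size. The bias is in the population coefficient, so a larger sample does not remove it.

### 2.3 Variable selection by trimming modulo motions

For $q\in(0,1)$, measure a motion on the fraction $q$ of the landmarks where it is smallest:
$$G^N_q(T)=\min_{|W|\ge qN}\max\{\|T1_W\|_\infty,\ \rho^{-1}\|T1_W\|\}.$$
Let $Q_T$ be the quantile function of $|T(y)|$ for $y\sim\nu$. Define
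$$
G_q(T)=\max\Big\{Q_T(q),\ \frac1\rho\Big(\int_0^qQ_T(t)^2dt\Big)^{1/2}\Big\},\qquad 
\Lambda_q(y)=\max_{T\ne0}\frac{|T(y)|}{G_q(T)}. \tag{2}
$$
Thus $\Lambda_q(y)$ is the largest value at $y$ of a motion that can hide in the noise on a fraction $q$ of the shape. It is an analogue of the Remez constant in approximation theory.

**Lemma 2.2.** *Assume (C1). If $q_N\to q\in(0,1)$, then $G^N_{q_N}(T)/G_q(T)\to1$ uniformly over $T\neq0$. The function $\Lambda_q$ is continuous, and $\rho\le\Lambda_q\le C\rho$ on the unit ball, where $C$ depends only on $\nu$ and $q$.*

Let $\mathcal B$ be the set of ordered triples of landmarks whose atlas triangle has area at least $c_0$. Choose $c_0>0$ so that three independent draws from $\nu$ span an area at most $c_0$ with probability below $1/8$. This is possible by (C1). For large $N$, every set of at least $N/2$ landmarks then contains a member of $\mathcal B$.

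For $B\in\mathcal B$, let $\mathsf r_B(Y)$ be the Bookstein registration of $Y$ on $B$ (Dryden and Mardia, 2016). It applies the unique similarity that takes the first two landmarks of $B$ to their atlas positions and the third into its atlas half-plane. If these three landmarks of $Y$ are collinear, set $\mathsf r_B(Y)=\mu$. Put
$$C_i^B=\mathsf r_B(Y_i)-\overline{\mathsf r_B(Y)},\qquad Z^B_j=\frac1n\sum_ix_{ij}C_i^B .$$
Up to scaling, $Z_j^B$ is the large-penalty limit of the $j$th ridge slice.

Given noise scales $s=(s_B)_{B\in\mathcal B}$, a fraction $\varepsilon'$ and a level $\ell\ge1$, define the tolerances
$$
r_0=s_B\frac{\sqrt{2\ell}+4}{\sqrt n},\qquad r_1=s_B\frac{\sqrt{2\ell+2\log N}+4}{\sqrt n},\qquad r_2=s_B\frac{\rho\sqrt{2\ell}+4}{\sqrt n}. \tag{3}
$$
Call $(j,v)$ *explained* if there are $B\in\mathcal B$, a motion $T$, and a set $W$ with $|W|\ge(1-\varepsilon'-\ell^{-1/2})N$, such that $F=Z_j^B-T$ satisfies
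$$
\|F1_W\|_\infty\le r_0,\qquad \|F1_{B\cup\{v\}}\|_\infty\le r_1,\qquad \|F1_W\|\le r_2. \tag{4}
$$
We trim the explained pairs and denote the remaining set by $\widehat{\mathcal M}(s,\varepsilon',\ell)$. Finally, with $p_*=\min(n,p)$, put
$$a(y;\ell,q)=\frac{\sigma}{\sqrt n}\Big\{\sqrt{2\ell+2\log N}+\Lambda_q(y)\sqrt{2\ell}\Big\},$$
$$a^*(y)=\max\{a(y;\log p,1-\varepsilon),\ a(y;\log p_*,1-2\varepsilon)\}. \tag{5}$$

**Theorem 2.3.** *Assume (C1)–(C4) and fix $\delta\in(0,1)$. Take $s_B=(1+\delta/2)\sigma$ for every $B$, and let*
$$\widehat{\mathcal M}=\widehat{\mathcal M}(s,0,\log p)\cap\widehat{\mathcal M}(s,\varepsilon,\log p_*).$$
*Then, uniformly over $\Theta$:*

1. *The probability of any false location tends to 0.*
2. *$P((j,v)\in\widehat{\mathcal M})\to1$, uniformly over pairs with $j$ local and $|A_{jv}|\ge(1+\delta)a^*(\mu_v)$.*

No rule improves on this boundary at any point of the shape.

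**Theorem 2.4.** *Assume (C1)–(C4). Fix $\delta\in(0,1)$, $\alpha\in[0,1)$ and $y\in\operatorname{supp}\nu$. Let $\widehat{\mathcal M}$ be any rule whose probability of a false location is at most $\alpha+o(1)$, uniformly over $\Theta$. Then there is a sequence of models in $\Theta$ and of pairs $(j,v)$, with $j$ local and $\mu_v\to y$, such that*
$$|A_{jv}|\ge(1-\delta)a^*(y)\qquad\text{and}\qquad P((j,v)\in\widehat{\mathcal M})\le\alpha+o(1).$$
*If the poses $g_i$ are known, the boundary in the sense of these two theorems is instead $\sigma\sqrt{2\log(pN)/n}$.*

The two terms in (5) correspond to two ways in which a displaced landmark can be missed. Its predictor may resemble one with almost no effect. There can be $p$ of those, and a motion must then hide outside one region. Alternatively, it may resemble a predictor with a substantial effect elsewhere. A motion then needs to hide only outside two regions, but the variance bound allows only about $p_*$ such predictors.

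In ultrahigh dimension, all pairs above the boundary are found simultaneously.

**Corollary 2.5.** *If also $\log p/\log n\to\infty$, then $a^*(y)\sim\{1+\Lambda_{1-\varepsilon}(y)\}\sigma\sqrt{2\log p/n}$. With probability tending to 1 uniformly over $\Theta$, the rule of Theorem 2.3 satisfies, for all local $j$,*
$$\{v:|A_{jv}|\ge(1+\delta)a^*(\mu_v)\}\subset\{v:(j,v)\in\widehat{\mathcal M}\}\subset R_j .$$

### 2.4 Choice of the tuning parameters

The scale $\sigma$ refers to an unobserved frame. We replace it by the smallest scale that can be reached by adding a motion to each individual. For vectors $f_1,\dots,f_n$ in $\mathbb R^3$ or in the space of fields, let
$$\operatorname{sd}(f)=\sup_{\|z\|=1}\Big(\frac1n\sum_i\langle z,f_i\rangle^2\Big)^{1/2}+K\sqrt{\frac{8(\ell+\log N)}n}\,\max_i\|f_i\|.$$

- **Step 1.** Choose $\alpha\in(0,1)$ and take the smallest $\ell\ge1$ with $p(2+\sqrt\ell)e^{-\ell}\le\alpha$.
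- **Step 2.** For each $B$, solve the convex program
$$\hat s_B=\min_{T_1,\dots,T_n}\max\Big\{\max_u\operatorname{sd}\big((e_{iu})_i\big),\ \rho^{-1}\operatorname{sd}\big((e_i)_i\big)\Big\},\qquad e_i=C_i^B-T_i, \tag{6}$$
where the $T_i$ range over motions.
- **Step 3.** Report $\widehat{\mathcal M}_\alpha=\widehat{\mathcal M}(\hat s,\varepsilon,\ell)$.

**Theorem 2.6.**

1. *Let $n$, $p$, $N$, the atlas and the law of the responses be arbitrary. Suppose that the entries within each column of $\mathbf X$ are independent and bounded by $K$, with mean 0 and variance at most 1. For each $j$ in a set $J$, let $V_j$ be a fixed set of at least $(1-\varepsilon)N$ landmarks that contains a member of $\mathcal B$. Suppose that column $j$ is independent of the collection of shapes of $(Y_{iu})_{u\in V_j}$, $i\le n$. Then*
$$P\big((j,v)\in\widehat{\mathcal M}_\alpha\text{ for some }j\in J,\ v\in V_j\big)\le\alpha .$$
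2. *Under (1) and (C1)–(C4), with $\alpha$ fixed, part 2 of Theorem 2.3 holds for $\widehat{\mathcal M}_\alpha$ with $a(\,\cdot\,;\log p,1-2\varepsilon)$ in place of $a^*$. The two boundaries coincide when $p\le n$.*

Part 1 allows dependence between columns. As in Candès et al. (2018), the guarantee comes from the randomness of the predictor.

## 3 Analytical Studies

### 3.1 Setting 1: weak spatial dependence

By Lemma 2.2, the ratio of $a^*$ to the known-pose boundary is $1+O(\rho)$. Unknown pose is therefore almost free when the leading principal variance is a small fraction of $N\sigma^2$. Proposition 2.1 still applies here, so the alignment must be fitted to the effects and not only to the specimens.

### 3.2 Setting 2: unrestricted dependence in ultrahigh dimension

Let $\rho=1$ and $\log p/\log n\to\infty$. The squared boundary, which determines the required sample size, is multiplied by $\{1+\Lambda_{1-\varepsilon}(y)\}^2\ge4$.

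The factor depends on the geometry. For the uniform law on the unit sphere, the dilation $T(z)=z+y$ has $Q_T(q)=2\sqrt q$ and $|T(y)|=2$. The factor is then at least $\{1+(1-\varepsilon)^{-1/2}\}^2$.

### 3.3 Setting 3: large regions

A dilation about a support point other than $y$ shows that $\Lambda_q(y)\to\infty$ as $q\downarrow0$. When $p$ is polynomial in $n$, the second term of (5) therefore dominates for $\varepsilon$ near $1/2$, and its constant diverges. The constant in Corollary 2.5 stays bounded.

For $\varepsilon>1/2$, there is no boundary of this order. Split the landmarks into sets $R$ and $R^c$, each of size at most $\varepsilon N$, and let $e$ be a unit vector. With no other variation, the effects $\rho\sigma e1_R$ and $-\rho\sigma e1_{R^c}$ both satisfy (C3) and produce identical shapes. A correct location under one is a false location under the other.

## 4 Discussion

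A regional map of genetic effects can be given an error guarantee if each mapped variant leaves most of the face unchanged. Under (C1)–(C4), formula (5) gives the exact cost of not knowing the pose.

The exact boundary assumes independent predictors, so it does not separate variants in linkage disequilibrium. The rule attaining it in all regimes uses $\sigma$, $\rho$ and $\varepsilon$. The least favorable errors are Gaussian mixtures, and we do not claim the same constant for the smaller class of exactly Gaussian errors. Finally, checking (4) requires a nonconvex search in seven dimensions for each reference triple. We have not implemented it, and we report no simulations or data analysis.

## Appendix

Constants $C$ may change from line to line. They do not depend on $n$ or on the member of $\Theta$, and all limits are uniform over $\Theta$.

### Proof of Proposition 2.1

The density of $E+txA$ relative to that of $E$ is $1+txS_A(E)+o(t)$ in $L^2$, uniformly over $|x|\le K$. The Gaussian score $S_A$ is linear in $A$. This gives the expansion, with $\mathcal L(A)=\mathbb E[f(\mu+E)S_A(E)]$.

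By translation invariance, $\mathcal L$ vanishes on constant fields. If the first alternative fails, the map $M:e\mapsto\mathcal L(e1_{\{v\}})$ is invertible. The $m$ vectors $M^{-1}\mathcal L(e1_{V_l})$ sum to $-e$, so one of them has length at least $1/m$. Take it as $e'$. ∎

### Proof of Lemma 2.2

The minimum defining $G_q^N(T)$ is attained by the $\lceil qN\rceil$ landmarks with smallest $|T_u|$. Since $\operatorname{supp}\nu$ is compact and connected, the law of $|T|$ has an interval as its support. Hence $Q_T$ is continuous, and the empirical quantile functions converge to it boundedly and locally uniformly on $(0,1)$. This gives $G^N_{q_N}(T)\to G_q(T)$.

These functions of $T$ are homogeneous and share a Lipschitz constant. The convergence is therefore uniform on the unit sphere of motions. A nonzero motion vanishes at most on a line, so $Q_T>0$ on $(0,1)$. By compactness, $\int_0^qQ_T^2$ is bounded below on that sphere. This proves the convergence of the ratio, the continuity of $\Lambda_q$, and the upper bound. A translation gives $\Lambda_q\ge\min(1,\rho/\sqrt q)\ge\rho$. ∎

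### Three lemmas for the upper bounds

For a set $V\supset B$, define $\hat s_B(V)$ by (6) with $e_i1_V$ in place of $e_i$. Then $\hat s_B(V)\le\hat s_B$.

**Lemma A.1.** *Let column $j$ have entries as in Theorem 2.6(1) and be independent of $(C_i^B1_V)_{i\le n}$. Compute (3) with $s_B=\hat s_B(V)$, and let $\eta>0$. With probability at least $1-(2+\eta^{-1})e^{-\ell}$, there is a motion $T$ for which $F=Z_j^B-T$ satisfies*
$$\|F1_V\|_\infty\le r_1,\qquad\|F1_V\|\le r_2,\qquad\#\{u\in V:|F_u|>r_0\}\le\eta N .$$

*Proof.* For fixed vectors $f_i$ in a Euclidean space, put
$$S=\Big\|\sum_ix_{ij}f_i\Big\|,\qquad U=K\max_i\|f_i\|,\qquad w=\sup_{\|z\|=1}\sum_i\langle z,f_i\rangle^2+2U\,\mathbb ES .$$
Theorem 1.1 of Klein and Rio (2005) gives $P(S\ge\mathbb ES+t)\le\exp\{-t^2/(2w+3Ut)\}$. Take $t=\sqrt{2wk}+3Uk$. Use $2\sqrt{Uk\,\mathbb ES}\le Uk+\mathbb ES$ and $(\mathbb ES)^2\le\sum_i\|f_i\|^2$. For $k\le\ell+\log N$, it follows that with probability at least $1-e^{-k}$,
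$$
\frac Sn\le\frac1{\sqrt n}\Big\{2\Big(\frac1n\sum_i\|f_i\|^2\Big)^{1/2}+\operatorname{sd}(f)\sqrt{2k}\Big\}. \tag{7}
$$

Condition on $(C_i^B1_V)_i$, and let $T_1,\dots,T_n$ attain $\hat s_B(V)$. Set $T=n^{-1}\sum_ix_{ij}T_i$, so that $F=n^{-1}\sum_ix_{ij}e_i$. For $u\in V$ we have $n^{-1}\sum_i|e_{iu}|^2\le3\hat s_B(V)^2$, and $2\sqrt3<4$.

For the first claim, apply (7) at each $u\in V$ with $k=\ell+\log N$. For the second, apply it to the fields $e_i1_V$ with $k=\ell$. Applying it at each $u\in V$ with $k=\ell$ bounds the expected number of exceedances of $r_0$ by $Ne^{-\ell}$. Markov's inequality gives the third claim. ∎

Next put $\tau=3\sigma\log^2n$, so that $\tau\sqrt{\log n}\to0$. The similarity that registers $\mu+D$ is a smooth function of $(D_u)_{u\in B}$ near zero, and it is the identity at zero. Its derivatives are bounded uniformly over $\mathcal B$, because triangles in the unit ball with area at least $c_0$ form a compact set. Hence
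$$
\mathsf r_B(\mu+D)=\mu+D-\Pi_BD+\psi_B(D), \tag{8}
$$
where $\Pi_B$ is a linear map into the motions, and $\psi_B$ and its derivative vanish at zero. For $\|D\|_\infty,\|D'\|_\infty\le\tau$, Taylor's theorem gives
$$
|\psi_B(D)_u-\psi_B(D')_u|\le C\tau\max_{w\in B\cup\{u\}}|D_w-D'_w|. \tag{9}
$$

**Lemma A.2.** *Assume (C1)–(C4). There is an event $\mathcal G$ with probability tending to 1 on which*

- *$\max_i\|D_i\|_\infty\le2\sigma\log^2n$;*
- *the sample covariance of $(D_{iu})_i$ is at most $(1+o(1))\sigma^2\mathbf I_3$ for all $u$;*
- *every column of $\mathbf X$ has sample variance $1+o(1)$;*
- *$\max_B\hat s_B\le(1+o(1))\sigma$ for any level $\ell=O(\log p)$.*

*Proof.* By (C3), $\sum_jA_{ju}A_{ju}^T\preceq\sigma^2\mathbf I_3$. Hoeffding's inequality and the tail condition on $E_i$ give the first claim. Hoeffding's inequality also gives the third.

Let $U_i=(D_i-\mathbb ED_i)1\{\|D_i\|_\infty\le2\sigma\log^2n\}$. The first claim and Chebyshev's inequality give $\|\mathbb ED_i\|_\infty\le C\tau$, so $\|U_i\|_\infty\le C\tau$. The second moment operator of $U_i$ is dominated by the covariance operator of $D_i$.

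By Hoeffding's inequality, the empirical second moments of $(U_{iu})_i$ are within $o(\sigma^2)$ of their means, simultaneously over $u$. The empirical second moment operator of the whole fields has mean squared Hilbert–Schmidt error at most $C\tau^4/n=o(\sigma^4)$. Centering at the sample mean can only decrease these operators. This proves the second claim. It also bounds the norm of the sample covariance operator of the $D_i$ by $(\rho^2+o(1))\sigma^2$.

In (6), take $T_i=-\Pi_B(D_i-\bar D)$. Then $e_i=D_i-\bar D+\psi_B(D_i)-\overline{\psi_B(D)}$. By (9), the last difference has root mean square $O(\tau\sigma)$ at each landmark. The term in $\operatorname{sd}$ involving the maximum is $O(\tau\sqrt{\log(pN)/n})=o(\sigma)$. This proves the last claim. ∎

**Lemma A.3.** *Assume (C1)–(C4). Let $\varepsilon'\in\{0,\varepsilon\}$, $q=1-\varepsilon-\varepsilon'$, and $\ell\to\infty$ with $\ell=O(\log p)$. Fix $\gamma\ge1$. For a local $j$ and a landmark $v$, the following holds with probability tending to 1. If $(j,v)$ is explained for $(s,\varepsilon',\ell)$ with $\max_Bs_B\le\gamma\sigma$, then*
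$$|A_{jv}|\le(\gamma+o(1))\,a(\mu_v;\ell,q).$$
*After adding $C\sigma\sqrt{\log n/n}$ to the right side, this holds simultaneously for any fixed collection of at most $3nN$ such pairs.*

*Proof.* Write $A=A_j$, $D_i^0=D_i-x_{ij}A$, and $[f]=n^{-1}\sum_ix_{ij}(f_i-\bar f)$. Put $H=[D^0]$. The fields $D_i^0$ are independent of column $j$.

Condition on these fields and apply Hoeffding's inequality. Outside an event of probability $(nN)^{-2}$, every $H_u$ and every $[\psi_B(D^0)]_u$ has length at most $C\sqrt{\log n/n}$ times the root mean square of its centered summands. On $\mathcal G$ we have $\|D_i^0\|_\infty\le\tau$, and these root mean squares are $O(\sigma)$ and $O(\tau\sigma)$, respectively. Hence
$$
\|H\|_\infty\le C\sigma\sqrt{\log n/n},\qquad\max_B\|[\psi_B(D^0)]\|_\infty=o(\sigma/\sqrt n). \tag{10}
$$

We also need a number $h\ge\sigma/\sqrt n$ such that $|H_u|\le h$ at $v$ and at all but $o(N)$ landmarks. Since $\mathbb E|H_u|^2\le3\sigma^2/n$, the choice $h=\sigma\ell^{1/4}/\sqrt n$ works for one pair with probability tending to 1. For the simultaneous statement, take $h=C\sigma\sqrt{\log n/n}$ and use (10) with a union bound.

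Suppose that $(B,T,W)$ explains $(j,v)$, and let $a_B=\|A1_B\|_\infty$. By (8)–(10) and the bound on the sample variance of column $j$, there is a motion $T^*$ with
$$
|F_u-(A_u+H_u-T^*_u)|\le o(|A_u|)+C\tau a_B+o(\sigma/\sqrt n)\qquad\text{for all }u. \tag{11}
$$
Remove from $W$ the region $R_j$ and the landmarks with $|H_u|>h$. At least $(q-o(1))N$ landmarks remain, and $A$ vanishes on them. By (4), (11) and Lemma 2.2,
$$
|T_u^*|\le(1+o(1))\Lambda_q(\mu_u)\Big\{\gamma\sigma\sqrt{2\ell/n}+C(h+\tau a_B)\Big\}\qquad\text{for all }u. \tag{12}
$$

On $B$, equations (4) and (10)–(12) give $a_B\le C\sigma\sqrt{(\ell+\log n)/n}+o(a_B)$. Since $\tau\sqrt{\log n}\to0$, it follows that $\tau a_B=o(\sigma\sqrt{\ell/n})$. At $v$, equations (4), (11) and (12) now give
$$|A_v|\le(\gamma+o(1))a(\mu_v;\ell,q)+Ch .$$
The two choices of $h$ give the two assertions. ∎

### Proof of Theorem 2.3 and Corollary 2.5

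A pair outside $\widehat{\mathcal M}$ is explained for one of the two parameter choices. Lemma A.3 with $\gamma=1+\delta/2$ therefore proves part 2.

For part 1 we apply Lemma A.1 at the level $\ell'=(1+\delta/2)\ell$. The tolerances for level $\ell'$ and scale $(1+o(1))\sigma$ are smaller, by a fixed factor, than those for level $\ell$ and scale $(1+\delta/2)\sigma$. For each local $j$, fix a reference triple $B\subset R_j^c$.

*Predictors with $\|A_j\|>\sigma/\sqrt n$.* There are at most $3p_*$ of these, since $\sum_j\|A_j\|^2\le3\sigma^2$. Take $\ell=\log p_*$, $V=R_j^c$ and $\eta=\ell^{-1/2}$. The fields $C_i^B1_V$ do not depend on column $j$. The total failure probability in Lemma A.1 is at most $3p_*(2+\sqrt\ell)e^{-\ell'}=o(1)$. Otherwise, on $\mathcal G$, every $(j,v)$ with $v\notin R_j$ is explained for $(s,\varepsilon,\log p_*)$.

*Predictors with $\|A_j\|\le\sigma/\sqrt n$.* Take $\ell=\log p$ and
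$$V=\{u:|A_{ju}|\le\ell^{1/3}\sigma/\sqrt n\}.$$
Then $V\supset R_j^c$ and $|V^c|\le\ell^{-2/3}N$. Apply Lemma A.1 with $\eta=\ell^{-2/3}$ to the configurations $\mu+D_i-x_{ij}A_j$, which are independent of column $j$. The total failure probability is at most $p(2+\ell^{2/3})e^{-\ell'}=o(1)$.

These configurations agree with $\mu+D_i$ on $B$. They are therefore registered by the same similarities, whose scale factors are at most 2 on $\mathcal G$. So the two sets of registered coordinates differ on $V$ by $O(\ell^{1/3}\sigma/\sqrt n)$. This changes $\hat s_B(V)$ by $o(\sigma)$ and changes $Z_j^B$ on $V$ by $o(\sigma\sqrt{\ell/n})$. The slack in the tolerances absorbs both changes. Since $2\ell^{-2/3}\le\ell^{-1/2}$ eventually, every $(j,v)$ with $v\in V$ is explained for $(s,0,\log p)$. This proves part 1.

For the corollary, the form of $a^*$ follows from $\log(nN)=o(\log p)$. At most $3nN$ pairs have $|A_{jv}|\ge\sigma/\sqrt n$, and $\sigma\sqrt{\log n/n}=o(a^*)$. Apply the simultaneous part of Lemma A.3 together with part 1. ∎

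### Proof of Theorem 2.4

We use the following standard truncation argument twice; compare Wyner (1975) and Ingster (1997). Suppose that the ratios $L_k=dQ_k/dQ_0$, $k\le m$, are conditionally independent under $Q_0$ given some $\sigma$-field, with conditional mean one. Then
$$
\mathbb E_{Q_0}\Big|\frac1m\sum_kL_k-1\Big|\le2\max_kQ_k(L_k>M)+\sqrt{M/m}. \tag{13}
$$
Indeed, $L_k1\{L_k\le M\}$ has second moment at most $M$, and the remainder has mean $Q_k(L_k>M)$.

**Step 1: the effects.** For each $n$, choose the case that corresponds to the larger term in (5).

- Case I: $q=1-\varepsilon$ and $m=p$.
- Case II: $q=1-2\varepsilon$ and $m=\min(p,\lfloor n/\log^2n\rfloor)$, so that $\log m\sim\log p_*$.

Only the first $m$ predictors will have effects. Choose a motion $T$ with $G_q(T)=1$ and $T(y)=\Lambda_q(y)e$, where $|e|=1$. Its linear part $L$ is $\lambda\mathbf I_3$ plus a skew-symmetric matrix.

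Let $S$ consist of the $\lceil N/\log N\rceil$ landmarks nearest to $y$. Their distance from $y$ tends to zero. Take an optimal set for $G^N_{q+(|S|+2)/N}(T)$, remove $S$, and call the result $W$. By Lemma 2.2,
$$\|T1_W\|_\infty\le1+o(1),\qquad\|T1_W\|\le\rho+o(1).$$
Split $W^c$ into $R\supset S$ and $R'$, each of size at most $\varepsilon N$. In Case I, take $R'=\emptyset$.

Fix $\kappa\in(0,1)$ with $(1-\kappa)^2>1-\delta$, and put
$$\sigma_0=(1-\kappa)\sigma,\quad\beta=(1-\kappa)\sqrt{\frac{2\log m}n},\quad\beta'=(1-\kappa)\sqrt{\frac{2\log N}n},\quad t=\sigma_0\beta,\quad (c,c')=\frac{(\beta,\beta')}{\sqrt{\beta^2+\beta'^2}} .$$
Define the fields
$$w=-T1_W+ce1_S,\qquad A'=-tT1_{R'},\qquad A=t(T1_R+ce1_S).$$
They satisfy
$$A-A'=t(T+w). \tag{14}$$
For $v\in S$, let $A^{(v)}=A+\sigma_0c'\beta'e1_{\{v\}}$. This field is supported in $R$. For large $n$,
$$|A^{(v)}_v|=(1+o(1))\,\sigma_0\Big\{\beta\Lambda_q(y)+\sqrt{\beta^2+\beta'^2}\Big\}\ge(1-\delta)a^*(y).$$

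**Step 2: the errors.** Consider lists $\vartheta$ of affine maps of $\mathbb R^3$, with one map for each of $W$, $S$, $R\setminus S$ and, in Case II, $R'$. They form a Euclidean space of dimension at most 48, on which $3\times3$ matrices act by left multiplication. Let $\Phi(\vartheta)$ be the field obtained by evaluating the appropriate map at each $\mu_u$. We use the same symbols for $T,w,A,A'$ and their natural lists. Identity (14) also holds for the lists.

For a small constant $\theta>0$, take independent variables
$$\vartheta\sim\mathcal N(0,\Gamma),\quad\Gamma=ww^T+\theta^2\mathbf I;\qquad\zeta_u\sim\mathcal N(0,\mathbf I_3),\ u\in S;\qquad\xi\text{ with density}\propto\exp(-\cosh\xi).$$
Define
$$
E=\sigma_0\Phi(\vartheta)+\sigma_0c'\exp(\theta\xi L)\,\zeta1_S. \tag{15}
$$
The variable $\xi$ prevents the fine-scale noise from revealing a change of frame.

The covariance of $E$ at any landmark is at most $\sigma_0^2(1+C\theta+o(1))\mathbf I_3$. Its covariance operator has norm at most $\sigma_0^2(\rho^2+C\theta^2+o(1))$. Choose $\theta$ so small that both variance bounds in (C3) hold with a fixed margin, $\theta|\lambda|\le1/2$, and $(1-\kappa)\mathbb E\exp(-2\theta\lambda\xi)<1$. Then $\|E\|_\infty\le C\sigma\log n$ with probability at least $1-n^{-2}$.

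Let $P_{j,v}$ be the model with errors (15), effect $A^{(v)}$ for predictor $j\le m$, and effect $A'$ for each other predictor up to $m$. The effects add only $o(\sigma^2)$ to either variance bound. Indeed, $\|A^{(v)}\|_\infty=o(\sigma)$, while $A'=0$ in Case I and $m\beta^2\to0$ in Case II. Thus $P_{j,v}\in\Theta$. Define $P_j$ in the same way, with $A$ in place of $A^{(v)}$.

**Step 3: hiding the landmark.** The model $P_{j,v}$ arises from $P_j$ by shifting $\zeta_{iv}$ by $x_{ij}\beta'\exp(-\theta\xi_iL)e$ for each individual $i$. Given $\mathbf X$ and the $\xi_i$, the likelihood ratios for different $v$ are independent under $P_j$, with mean one. Under $P_{j,v}$, the log-likelihood ratio is conditionally $\mathcal N(\Delta/2,\Delta)$, where
$$\Delta=\beta'^2\sum_ix_{ij}^2\exp(-2\theta\lambda\xi_i).$$
By the law of large numbers and the choice of $\theta$, this log-likelihood ratio is below $(1-\kappa)\log N$ with probability tending to 1. Apply (13) with $M=N^{1-\kappa}$. The mixture $|S|^{-1}\sum_{v\in S}P_{j,v}$ is then within $o(1)$ of $P_j$ in total variation.

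**Step 4: changing the poses.** Let $h_z$ be the flow of the vector field $T$ for time $z$. It is a similarity with linear part $\exp(zL)$, and $h_z=\mathrm{id}+zT+O(z^2)$ as an affine map.

For an individual under $P_j$, write $x=x_{ij}$ and $x'=\sum_{l\le m,\,l\ne j}x_{il}$. Apply $h_{-tx}$, which leaves the shape unchanged. By (14),
$$
h_{-tx}(\mu+xA+x'A'+E)=\mu+(x+x')A'+\sigma_0\Phi(\vartheta^*)+\sigma_0c'\exp(\theta\xi^*L)\,\zeta1_S, \tag{16}
$$
where
$$\xi^*=\xi-tx/\theta,\qquad\vartheta^*=\exp(-txL)\vartheta+x\beta w+b(x)+x'\{\exp(-txL)-\mathbf I_3\}A'/\sigma_0 ,$$
and $b(x)=O(t\beta)$ depends only on $x$.

The last term of $\vartheta^*$ vanishes in Case I. In Case II it is a Gaussian mean shift of size $O(t\beta|x'|)$. Deleting it for all individuals costs a Kullback–Leibler divergence of at most
$$Cnt^2\beta^2m=O(\sigma^2)=o(1).$$
Let $\widetilde P_j$ be the law after this deletion. Under $\widetilde P_j$, the triples $(x_{ij},\vartheta_i^*,\xi_i^*)$ are i.i.d. They are independent of the other columns and of the $\zeta_i$.

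Let $f_x$ be the conditional density of $(\vartheta^*,\xi^*)$ given $x$, and let $\bar f=\mathbb Ef_x$. Let $f_0$ be the density of $(\vartheta,\xi)$. Relative to $f_0$, the Gaussian factor of $f_x$ has mean $x\beta w+O(t\beta)$ and covariance $\Gamma+O(t)$. The other factor is shifted by $O(t)$. A shift of $\xi$ by $z$ has divergence $(\cosh z-1)\mathbb E\cosh\xi$, and its log-likelihood ratio has second moment $O(z^2)$. Since $w^T\Gamma^{-1}w\le1$, $\Gamma\succeq\theta^2\mathbf I$ and $t=o(\beta)$, we obtain under $\widetilde P_j$
$$
\mathbb E\log\frac{f_x}{f_0}\le(1+o(1))\frac{\beta^2}2,\qquad\operatorname{Var}\log\frac{f_x}{f_0}=O(\beta^2). \tag{17}
$$

**Step 5: hiding the predictor.** Define $P_0$ by the right side of (16), with $(\vartheta^*,\xi^*)$ drawn from $\bar f$ independently of $\mathbf X$. This is model (1), with effect $A'$ for each of the first $m$ predictors. Its error field has the form $\exp(-t\tilde xL)E+O(t)$ for an independent copy $\tilde x$ of $x$. The margins in Step 2 therefore give $P_0\in\Theta$.

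The likelihood ratio of $\widetilde P_j$ to $P_0$ is
$$L_j=\prod_i\frac{f_{x_{ij}}}{\bar f}(\vartheta_i^*,\xi_i^*).$$
Under $P_0$, and given all $(\vartheta_i^*,\xi_i^*)$, these ratios are independent with mean one. Under $\widetilde P_j$, the product $\prod_if_0/\bar f$ has mean one and is thus bounded in probability. Together with (17) and Chebyshev's inequality, this gives
$$\log L_j\le\{(1-\kappa)^2+o_P(1)\}\log m .$$
By (13) with $M=m^{1-\kappa}$, the mixture $m^{-1}\sum_j\widetilde P_j$ is within $o(1)$ of $P_0$.

Combining Steps 3–5, the average of the $P_{j,v}$ is within $o(1)$ of $P_0$, as laws of the design and the shapes. Under $P_0$, every pair with $j\le m$ and $v\in S$ would be a false location. Therefore
$$\frac1{m|S|}\sum_{j\le m}\sum_{v\in S}P_{j,v}\big((j,v)\in\widehat{\mathcal M}\big)\le P_0(\text{some false location})+o(1)\le\alpha+o(1).$$
Some pair $(j,v)$ attains this bound, as required.

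**Known poses.** For the lower bound, use Case I with $T=0$ and any unit vector $e$. Step 4 then changes no pose. For the upper bound, report $(j,v)$ when
$$\Big|n^{-1}\sum_ix_{ij}(D_{iv}-\bar D_v)\Big|>(1+\delta/2)\sigma\sqrt{2\log(pN)/n}.$$
Inequality (7) with $k=(1+\delta/2)\log(pN)$, together with Lemma A.2, excludes false locations with probability tending to 1. For any given pair, the vector on the left equals $(1+o_P(1))A_{jv}+O_P(\sigma/\sqrt n)$, which gives the power. ∎

### Proof of Theorem 2.6

For each $j\in J$, fix a reference triple $B\subset V_j$. The registered coordinates on $V_j$ are functions of the shapes of the subconfigurations on $V_j$. Lemma A.1 therefore applies with $V=V_j$ and $\eta=\ell^{-1/2}$.

Since $\hat s_B(V_j)\le\hat s_B$, its conclusion gives (4) for every $v\in V_j$, with $W=\{u\in V_j:|F_u|\le r_0\}$. The total failure probability is at most $p(2+\sqrt\ell)e^{-\ell}\le\alpha$. This proves part 1.

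For part 2, note that $\ell\sim\log p$. Lemma A.2 gives $\max_B\hat s_B\le(1+\delta/2)\sigma$ with probability tending to 1. Apply Lemma A.3 with $\varepsilon'=\varepsilon$. When $p\le n$, the second term of (5) is the larger one, because $\Lambda_q$ is nonincreasing in $q$. ∎
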